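\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proof}{\noindent\textbf{Proof.} }

\begin{document}

\title{Sharp Error Bounds of Q-learning for Optimal Control of Lipschitz Continuous-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the worst-case error of the policy iteration based and value iteration based Q-learning (PIQL and VIQL) methods of Luo, Liu and Huang is determined. The system has $n$ states and $m$ inputs and is only Lipschitz continuous. Neither affinity in the input nor convexity is assumed. Suppose that $m\ge2$, the costs have quadratic bounds and the optimal cost is Lipschitz. It is proved that, after $i$ iterations with sampling period $\Delta t$, the distance to the optimal Q-function of the continuous-time problem is at most
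\[
C\Big(\Delta t\,\min\{n,1/\Delta t\}^{\frac12-\frac1{m+1}}+e^{-\lambda i\Delta t}\Big),
\]
where $C$ and $\lambda$ do not depend on $n$, $m$, $\Delta t$ or $i$. Two examples show that both terms are sharp up to these constants. For $m=1$, the first term is linear in $\Delta t$ up to a logarithm, in every state dimension. Earlier estimates of this term are $\sqrt{\Delta t}$ and $n^2\Delta t$. If the holding time is learned along with the input, the iterates decrease to the exact optimal Q-function at an explicit rate.
\end{abstract}

\begin{IEEEkeywords}
Q-learning; model-free optimal control; sampling error; convergence rate; discrepancy theory.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{Q}{-learning} (QL) \cite{watkins} computes an optimal policy from observed transitions, which need not be generated by the policy under evaluation. This makes it attractive for plants whose Hamilton-Jacobi-Bellman equation (HJBE) cannot be written down. After work on linear systems such as \cite{lee}, Luo, Liu and Huang \cite{luo} proposed PIQL and VIQL for general nonlinear continuous-time systems with Lipschitz dynamics. Their main results \cite[Theorems 3 and 4]{luo} state that the Q-functions decrease to the optimal one. The proofs give no rate, and they use differentiability of all cost functions and uniqueness for the HJBE. Moreover, if an action is an input value held for one sampling period, the limit differs from the optimal Q-function (Remark \ref{rem:lqr}). The error of QL therefore has an iteration part and a sampling part.

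The iteration part has been studied extensively. In discrete time, convergence of undiscounted policy iteration was proved in \cite{heydari,bertsekas}, and explicit bounds were given in \cite{lincoln} for value iteration and in \cite{granzotto} for policy iteration. Applied to \cite{luo}, these results concern the sampled problem only. Unsampled policy iteration is analyzed in \cite{ehring} for smooth input-affine systems. Model-based schemes with artificial viscosity are treated in \cite{tang,cho}, and error bounds for other off-policy algorithms are obtained in \cite{yao}.

For the sampling part, the classical order for Lipschitz data is $\sqrt{\Delta t}$ \cite{cdi,grammel}. First order is known under convexity or regularity of the controls \cite{dontchev,frutos,alla}, and for finitely many input values with a constant depending on their number \cite{sager}. Higher orders are known for smooth systems with additional structure \cite{veliov}. The closest results are those of Sandberg \cite{sandberg1,sandberg2}, who proved first order for the Euler scheme of any Lipschitz differential inclusion. His constant grows like $n^2$, and he showed that in general it must grow at least like $\sqrt n$. To our knowledge, $\min\{\sqrt{\Delta t},n^2\Delta t\}$ is the best published estimate for the systems considered in \cite{luo}.

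In this paper, the true order of the sampling part is found. It is
\begin{equation}\label{eq:eps}
\eps(h)\triangleq h\,\Gamma(\min\{n,1/h\}),\qquad
\Gamma(d)\triangleq\begin{cases}d^{\frac12-\frac1{m+1}},&m\ge2,\\ 1+\log d,&m=1,\end{cases}
\end{equation}
evaluated at $h=\Delta t$, except that the logarithm for $m=1$ is not shown to be necessary. With two inputs, for example, $\min\{\sqrt{\Delta t},n^2\Delta t\}$ is replaced by $\min\{\Delta t^{5/6},n^{1/6}\Delta t\}$. The estimate is carried over to the undiscounted infinite horizon and to every iterate of PIQL and VIQL. It is also shown that PIQL can be exactly as slow as VIQL, so the quadratic rate suggested in \cite[Remark 2]{luo} does not hold in general.

The main external tool is the vector balancing theorem of Kulkarni, Reis and Rothvoss \cite{krr}. It is combined with chaining \cite{dudley} and with repeated halving, which goes back to \cite{lsv} and also underlies kernel thinning \cite{dwivedi}. The selection problem solved in this way is that of B\'ar\'any and Grinberg \cite{barany}, whose bound is linear in $n$. The dimension-free exponent $\frac12+\frac1{m+1}$ contained in \eqref{eq:eps} is familiar from randomized quadrature \cite{bakhvalov}.

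Section \ref{sec:problem} states the problem. PIQL and VIQL are analyzed in Sections \ref{sec:pi} and \ref{sec:vi}. Lower bounds are proved in Section \ref{sec:lower}, and Section \ref{sec:end} concludes.

\textit{Notation}: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm and $\E$ denotes expectation. An input is a measurable function of time with values in $\U$. It is called $h$-held if it is constant on every interval $[kh,(k+1)h)$. The constant $C$ may change from line to line.

\section{Problem Description}\label{sec:problem}

The plant and the cost functional are
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\quad x(0)=x_0,\qquad
J(x_0,u)\triangleq\int_0^\infty\R(x(t),u(t))\,dt,
\end{equation}
where $\R(x,u)\triangleq S(x)+W(u)$ and $f$ is unknown. Units are chosen so that $\U$ is a compact subset of the closed unit ball of $\mathbb R^m$, with $0\in\U$, and the region of interest $\X$ is the closed unit ball of $\mathbb R^n$. Trajectories may leave $\X$. The optimal cost $V^*(x)\in[0,\infty]$ is the infimum of $J(x,u)$ over all inputs. It need not be attained.

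\begin{assumption}\label{as}
There are constants $L,\alpha>0$ such that:
\begin{itemize}
\item[1)] $f$ is $L$-Lipschitz on $\mathbb R^n\times\U$ and $f(0,0)=0$;
\item[2)] $S(0)=0$, $S(x)\ge\alpha\|x\|^2$ and $|S(x)-S(y)|\le L(\|x\|+\|y\|)\|x-y\|$ on $\mathbb R^n$;
\item[3)] $W$ has the same three properties on $\U$. $\square$
\end{itemize}
\end{assumption}

An action $a=(\mu,\tau)\in\U\times(0,1]$ applies the value $\mu$ for the time $\tau$. When it is taken at $x$, the state reached is denoted by $x'$ and the accumulated cost by $c(x,a)$. Both are measured on the plant. As in \cite{luo}, the optimal Q-function is
\[
Q^*(x,a)\triangleq c(x,a)+V^*(x').
\]

\begin{definition}\label{def}
(Admissible policy) A policy $\pi$ assigns an action to each state, with holding times bounded away from zero. Its cost $V_\pi(x)$ is the cost of the input obtained by executing these actions in succession from $x$. The policy is admissible, with constant $\beta$, if $V_\pi(x)\le\beta\|x\|^2$ on $\X$. $\square$
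\end{definition}

Assumption \ref{as} is in force throughout, and an admissible initial policy is given. The error bounds involve constants $\gamma\in(0,1]$ and $\Lambda$ for which
\begin{equation}\label{eq:holder}
V^*(y)-V^*(x)\le\Lambda(\|x\|+\|y\|)^{2-\gamma}\|x-y\|^\gamma,\qquad x,y\in\X.
\end{equation}
Lemma \ref{lem:reg} shows that such constants always exist, and that $\gamma=1$ under a standard condition at the origin.

\section{Policy Iteration Based Q-learning}\label{sec:pi}

\subsection{The Algorithm}

Fix $\Delta t\in(0,1]$. Two choices of the holding times available at iteration $i$ are considered:
\[
\T_i=\{\Delta t\}\quad\text{(fixed period)},\qquad
\T_i=[\Delta t/(i+1),\Delta t]\quad\text{(adjustable period)}.
\]
The second choice uses only initial parts of the trajectory segments observed for the first.

\begin{algorithm}\label{alg:pi}
PIQL
\begin{itemize}
\item[$\blacktriangleright$] \emph{Step 1:} Take an admissible policy $\pi^{(0)}$ with holding time $\Delta t$, and set $i=0$.
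\item[$\blacktriangleright$] \emph{Step 2:} (\textbf{Policy evaluation}) Find the smallest nonnegative solution of
\[
Q^{(i)}(x,a)=c(x,a)+Q^{(i)}(x',\pi^{(i)}(x')).
\]
It is $Q^{(i)}(x,a)=c(x,a)+V^{(i)}(x')$, where $V^{(i)}\triangleq V_{\pi^{(i)}}$.
\item[$\blacktriangleright$] \emph{Step 3:} (\textbf{Policy improvement}) Choose any $\pi^{(i+1)}(x)\in\U\times\T_i$ with
\begin{equation}\label{eq:improve}
Q^{(i)}(x,\pi^{(i+1)}(x))\le\min\Big\{Q^{(i)}(x,\pi^{(i)}(x)),\ \inf_{a\in\U\times\T_i}Q^{(i)}(x,a)+e^{-i}\|x\|^2\Big\}.
\end{equation}
\item[$\blacktriangleright$] \emph{Step 4:} Increase $i$ by one and return to Step 2. $\square$
\end{itemize}
\end{algorithm}

Every exact minimizer satisfies \eqref{eq:improve}, so the fixed period case contains \cite[Algorithm 1]{luo}. The tolerance is included because exact minimizers can fail to exist in policy iteration \cite{granzotto}. Condition \eqref{eq:improve} can always be met: the tolerance is positive for $x\ne0$, and at $x=0$ the old action has zero cost.

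\begin{remark}\label{rem:lqr}
In the statements and the implementation of \cite{luo}, $\mu$ is a point of $\U$, and this reading is adopted here. The proof of \cite[Theorem 1]{luo} lets $\mu$ vary within the period. The difference matters even for $\dot x=u$, $\R=x^2+u^2$ and $\U=[-1,1]$, where $V^*(x)=x^2$ on $\X$. With $P=(1+\Delta t^2/12)^{1/2}$, direct integration gives
\[
c(x,(\mu,\Delta t))=Px^2-Px'^2+\Delta t\,(x+\mu\Delta t/2+P\mu)^2 .
\]
Hence $V^{(i)}(x)\ge Px^2$ for all $i$, and a fixed period leaves a nonzero error. $\square$
\end{remark}

\subsection{Approximation by Held Inputs}

The following result is \cite[Theorem 1]{krr}. For any vectors $v_1,\dots,v_M$ of norm at most one in a finite-dimensional Euclidean space, there are random signs $\sigma_l\in\{-1,1\}$ such that every partial sum $Y_k=\sum_{l\le k}\sigma_lv_l$ is $10$-subgaussian. Only one consequence is needed: $\E\langle Y_k,w\rangle^2\le\kappa\|w\|^2$ for all $w$, with an absolute constant $\kappa$. Summing over the rows of a linear map $A$ gives
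\begin{equation}\label{eq:krr}
\E\|AY_k\|^2\le\kappa\|A\|_F^2,\qquad k\le M.
\end{equation}
After multiplication by one independent uniform sign, each $\sigma_l$ is uniform and \eqref{eq:krr} still holds.

\begin{lemma}\label{lem:signs}
Let $g$ be a $1$-Lipschitz map from $Z\triangleq[0,1]\times\U$ to $\mathbb R^n$, and let $z_l,\bar z_l\in Z$ for $l=1,\dots,M$. There are random signs, each of them uniform, such that for every $k\le M$
\[
\E\Big\|\sum_{l\le k}\sigma_l\big(g(z_l)-g(\bar z_l)\big)\Big\|^2\le C\,\Gamma(\min\{n,M\})^2,
\]
where $C$ is an absolute constant.
\end{lemma}

\Proof Let $d=\min\{n,M\}$. By projecting orthogonally onto a subspace that contains the $M$ differences, we may assume that $g$ takes values in $\mathbb R^d$. Let $K\ge0$ be the integer with $2^{K(m+1)}\le d<2^{(K+1)(m+1)}$.

For $0\le j\le K$, let $Z_j$ be a maximal $2^{3-j}$-separated subset of $Z$. The set $Z$ lies in a ball of radius $2$ in $\mathbb R^{m+1}$. Thus $Z_0$ is a single point and, by comparison of volumes, $Z_j$ has at most $(1+2^{j-1})^{m+1}\le2^{j(m+1)}$ points for $j\ge1$. Given $z\in Z$, put $z^{K+1}=z$ and let $z^j$ be the point of $Z_j$ nearest to $z^{j+1}$, with a fixed rule for ties. Then
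\[
g(z)=g(z^0)+\sum_{j=1}^{K+1}g_j(z),\qquad g_j(z)\triangleq g(z^j)-g(z^{j-1}),\qquad\|g_j(z)\|\le2^{4-j}.
\]
For $j\le K$, the value $g_j(z)$ is determined by $z^j\in Z_j$. Hence, for every $j\le K+1$, the range of $g_j$ lies in a subspace $E_j$ of dimension at most $d_j\triangleq\min\{2^{j(m+1)},d\}$.

Set $b_j=2^{-j}\sqrt{d_j}$ and $B=\sum_{j=1}^{K+1}b_j$. On the Euclidean space $E_1\times\dots\times E_{K+1}$ define
\[
v_l=\Big(2^{j-5}\sqrt{b_j/B}\,\big(g_j(z_l)-g_j(\bar z_l)\big)\Big)_{j=1}^{K+1},\qquad
A(e_1,\dots,e_{K+1})=\sum_j2^{5-j}\sqrt{B/b_j}\;e_j .
\]
Then $\|v_l\|^2\le\sum_jb_j/B=1$ and $Av_l=g(z_l)-g(\bar z_l)$. Furthermore,
\[
\|A\|_F^2\le\sum_j4^{5-j}Bd_j/b_j=4^5B^2 .
\]
By the choice of $K$,
\[
B\le\sum_{j=1}^K2^{j(m-1)/2}+d^{\frac12-\frac1{m+1}}.
\]
For $m\ge2$, the sum is geometric with ratio at least $\sqrt2$, and its terms are at most $\Gamma(d)$. This gives $B\le5\Gamma(d)$. For $m=1$, we have $B\le K+1\le\Gamma(d)$. The claim follows from \eqref{eq:krr}. $\square$

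\begin{theorem}\label{th:track}
Let $0<h\le1\le H$, and let $N$ be a positive integer with $Nh\le H$. Let $x(\cdot)$ be the trajectory of an input $u$ from a point of $\X$. There is a random $h$-held input $v$ on $[0,Nh]$ whose trajectory $y(\cdot)$ from the same point satisfies
\[
\sup_{t\le Nh}\E\|y(t)-x(t)\|^2\le C\eps(h)^2,\qquad
\E\int_0^{Nh}W(v)\,dt\le\int_0^{Nh}W(u)\,dt+h^2 .
\]
The constant $C$ depends only on $L$ and $H$.
\end{theorem}

\Proof Inputs that are $2^{-p}h$-held for some integer $p\ge1$ are dense in $L^1$ among all inputs on $[0,Nh]$. By Gronwall's inequality, $u$ may be replaced by one of them while changing the trajectory by at most $h\le\eps(h)$ and $\int W(u)\,dt$ by at most $h^2$. Each interval $I_k=[kh,(k+1)h)$ then carries a list of $2^p$ input values. Gronwall's inequality also bounds $x$ and $\dot x$ by $C$. Therefore $g(\theta,\mu)\triangleq f(x(Nh\theta),\mu)$ is $C$-Lipschitz on $Z$.

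The lists are halved in rounds $q=p,p-1,\dots,1$. At the start of round $q$ each list has $2^q$ entries. Split each list into pairs $(\mu,\bar\mu)$, and order all $N2^{q-1}$ pairs by the index $k$ of their interval. Apply Lemma \ref{lem:signs} to the points $(k/N,\mu)$ and $(k/N,\bar\mu)$. Keep $\mu$ if the sign of the pair is $1$, and keep $\bar\mu$ otherwise.

Let $v_k$ be the last surviving entry of the $k$th list, and put $v=v_k$ on $I_k$. Conditionally on the earlier rounds, each remaining entry survives a round with probability $1/2$. Thus $v_k$ is uniformly distributed on the original list, and $\E\int W(v)\,dt=\int W(u)\,dt$.

Let $G_k^q$ be the average of $g(k/N,\cdot)$ over the $k$th list when it has $2^q$ entries. For each $l\le N$, the vector $\sum_{k<l}(G_k^{q-1}-G_k^q)$ is $2^{-q}$ times one of the partial sums in Lemma \ref{lem:signs}. The function $\Gamma$ is nondecreasing and satisfies $\Gamma(rd)\le2\sqrt r\,\Gamma(d)$ for $r,d\ge1$. Also, $\min\{n,N2^{q-1}\}\le H2^q\min\{n,1/h\}$. Minkowski's inequality now gives
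\begin{equation}\label{eq:prefix}
\Big(\E\Big\|h\sum_{k<l}(G_k^0-G_k^p)\Big\|^2\Big)^{1/2}\le C\sum_{q\ge1}2^{-q}2^{q/2}\eps(h)\le C\eps(h).
\end{equation}

Define $\xi(t)=\int_0^t[f(x,v)-f(x,u)]\,d\tau$, and let $l=\lfloor t/h\rfloor$. Replacing $x(\tau)$ by $x(kh)$ on each $I_k$ with $k<l$, and dropping the integral over $[lh,t]$, changes $\xi(t)$ by at most $Ch$. The result is the vector in \eqref{eq:prefix}. Hence $\E\|\xi(t)\|^2\le C\eps(h)^2$. Finally,
\[
y(t)-x(t)=\xi(t)+\int_0^t[f(y,v)-f(x,v)]\,d\tau ,
\]
so that $\|y(t)-x(t)\|\le\|\xi(t)\|+Le^{LH}\int_0^t\|\xi(\tau)\|\,d\tau$. Minkowski's inequality completes the proof. $\square$

Theorem \ref{th:track} needs a bound on each partial sum separately, and not on their maximum. For this reason no factor $\log N$ appears. It implies that each point reachable at time $Nh$ lies within $C\eps(h)\le2C\sqrt n\,h$ of a point reachable with $h$-held inputs. This is the order in $n$ of the lower bound in \cite{sandberg1}.

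\subsection{Theoretical Analysis}

Three lemmas connect Theorem \ref{th:track} with the infinite horizon. The first two use standard arguments, which are included to keep track of the constants. Note that $V^*(x)\le\beta\|x\|^2$ on $\X$.

\begin{lemma}\label{lem:decay}
Let $c_0=\alpha/(2L)$.

1) Along any trajectory of finite cost, $x(t)\to0$ and $c_0\|x(t)\|^2\le\int_t^\infty\R\,d\tau$. In particular, $V^*(x)\ge c_0\|x\|^2$ on $\mathbb R^n$.

2) There are $\eta\in(0,1]$ and $T\ge1$, depending only on $L,\alpha,\beta$, with the following property. If $\|x(0)\|\le s\le1$, $T'\ge T$ and
\begin{equation}\label{eq:slack}
\int_0^{T'}\R\,dt+V^*(x(T'))\le V^*(x(0))+\eta s^2,
\end{equation}
then $\|x(T')\|\le s/4$.
\end{lemma}

\Proof 1) We have $|\frac d{dt}\|x\|^2|\le2L(\|x\|^2+\|u\|^2)\le\R/c_0$. Thus $\|x\|^2$ is integrable and has an integrable derivative, so it tends to zero. Integration over $[t,\infty)$ gives the inequality.

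2) Take $\eta=\min\{1,c_0/32\}$ and $T=1+\alpha^{-1}(\beta+1)\max\{1,\beta/\eta\}$. By \eqref{eq:slack}, there is $t\le T$ with $\alpha T\|x(t)\|^2\le(\beta+1)s^2$. Then $x(t)\in\X$ and $V^*(x(t))\le\eta s^2$. Substituting $V^*(x(0))\le\int_0^t\R\,d\tau+V^*(x(t))$ into \eqref{eq:slack} gives $V^*(x(T'))\le2\eta s^2\le c_0s^2/16$. Now apply part 1). $\square$

\begin{lemma}\label{lem:reg}
1) Inequality \eqref{eq:holder} holds with some $\gamma$ and $\Lambda$ that depend only on $L,\alpha,\beta$.

2) Suppose that $0$ is an interior point of $\U$, and that $f$ is continuously differentiable near $(0,0)$ with a stabilizable linearization. Then \eqref{eq:holder} holds with $\gamma=1$ and some $\Lambda$.
\end{lemma}

\Proof Let $x\ne y$ belong to $\X$, and put $s=\max\{\|x\|,\|y\|\}$ and $r=\|x-y\|$. Take an input with $J(x,u)\le V^*(x)+\theta$, where $0<\theta\le s^2$. By Lemma \ref{lem:decay}, its trajectory satisfies $\|x(t)\|\le Cs$.

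1) Let $D=4e^{LT}$ and $\gamma=\log2/\log D$. If $Dr>s$, the claim follows from $V^*(y)\le\beta s^2$. Otherwise, let $k\ge1$ be the largest integer with $D^kr\le s$. Every tail of $u$ is optimal up to $\theta$. Hence, for small $\theta$, repeated use of Lemma \ref{lem:decay} gives $\|x(kT)\|\le4^{-k}s$. Apply $u$ from $y$. On $[0,kT]$ the two trajectories differ by at most $e^{LkT}r\le4^{-k}s$, and so
\[
V^*(y)-V^*(x)\le\theta+CkT4^{-k}s^2+\beta(2\cdot4^{-k}s)^2\le\theta+C2^{-k}s^2 .
\]
Since $2^{-k}\le2(r/s)^\gamma$, the claim follows as $\theta\to0$.

2) In this part, constants may depend on the system. Choose a gain $F$ that stabilizes the linearization, and an inner-product norm in which the linear closed loop contracts at a rate $2\omega>0$. By continuity of the derivative, there is $\varrho>0$ with the following property. If $\|x\|,\|u\|,\|\delta\|\le\varrho$, then $u+F\delta\in\U$, and the equation $\dot\delta=f(x+\delta,u+F\delta)-f(x,u)$ contracts that norm at the rate $\omega$.

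The set $E$ of times at which $\|x(t)\|>\varrho$ or $\|u(t)\|>\varrho$ has measure at most $(\beta+1)/(\alpha\varrho^2)$. Starting from $y$, apply $u$ on $E$ and $u+F\delta$ elsewhere, where $\delta$ is the current deviation from $x(t)$. On $E$ the norm of $\delta$ grows at a bounded exponential rate. Hence there is $r_0>0$ such that $r\le r_0$ implies $\|\delta(t)\|\le Ce^{-\omega t}r<\varrho$ for all $t$. By the Cauchy-Schwarz inequality, the cost increases by at most
\[
C\int_0^\infty(\|x\|+\|u\|+\|\delta\|)\|\delta\|\,dt\le Csr .
\]
Let $\theta\to0$. For $r>r_0$, use $V^*(y)\le\beta s\le\beta sr/r_0$. $\square$

In the rest of this section, $\gamma$ and $\Lambda$ are any constants for which \eqref{eq:holder} holds. Unless stated otherwise, all further constants depend only on $L,\alpha,\beta,\gamma,\Lambda$.

\begin{lemma}\label{lem:window}
There are constants $C_0,C_1$ with the following property. Let $0<h\le1$, $C_0\eps(h)\le s\le1$, $\|x\|\le s$ and $N=\lceil T/h\rceil$. Then some $h$-held input on $[0,Nh]$ steers $x$ to a point $x^+$ such that
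\begin{equation}\label{eq:window}
\int_0^{Nh}\R\,dt+V^*(x^+)\le V^*(x)+C_1s^{2-\gamma}\eps(h)^\gamma,\qquad\|x^+\|\le s/4 .
\end{equation}
\end{lemma}

\Proof Write $\eps=\eps(h)$ and assume $\eps\le s$. Take $u$ with $J(x,u)\le V^*(x)+\eta\eps^2$. By Lemma \ref{lem:decay}, its trajectory satisfies $\|x(t)\|\le Cs$, and $z\triangleq x(Nh)$ has norm at most $s/4$. Define
\[
\Phi(y)=V^*(z)+\Lambda(\|y\|+\|z\|)^{2-\gamma}\|y-z\|^\gamma+2(\beta+1)\|y-z\|^2 .
\]
Then $\Phi\ge V^*$ on $\X$ and $\Phi>\beta+1$ outside $\X$. Moreover,
\[
\Phi(y)\le V^*(z)+Cs^{2-\gamma}\|y-z\|^\gamma+C\|y-z\|^2 .
\]
Apply Theorem \ref{th:track} with $H=T+1$. Assumption \ref{as} and Jensen's inequality yield
\[
\E\Big[\int_0^{Nh}\R(y,v)\,dt+\Phi(y(Nh))\Big]\le J(x,u)+C\big(s\eps+\eps^2+s^{2-\gamma}\eps^\gamma\big)\le V^*(x)+C_1s^{2-\gamma}\eps^\gamma .
\]
Choose a realization for which the bracket does not exceed its mean, and put $x^+=y(Nh)$. Let $C_0=\max\{1,(C_1/\eta)^{1/\gamma}\}$. The right-hand side is then at most $V^*(x)+\eta s^2\le\beta+1$. Therefore $x^+\in\X$ and $\Phi(x^+)\ge V^*(x^+)$, which gives the first inequality in \eqref{eq:window}. The second follows from Lemma \ref{lem:decay}. $\square$

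\begin{theorem}\label{th:main}
Let $\{Q^{(i)}\}$, $\{V^{(i)}\}$ and $\{\pi^{(i)}\}$ be generated by Algorithm \ref{alg:pi}, and let $\mathcal E_i\triangleq\sup_{\X}(V^{(i)}-V^*)$. Then:

1) $Q^{(i)}\ge Q^{(i+1)}\ge Q^*$, and $Q^{(i)}(x,a)-Q^*(x,a)\le\mathcal E_i$ whenever $x'\in\X$. Each $\pi^{(i)}$ is admissible with constant $\beta$, stabilizes the origin asymptotically from $\X$, and has cost at most $V^*+\mathcal E_i$ on $\X$.

2) With a fixed period,
\begin{equation}\label{eq:main}
\mathcal E_i\le C\big(\eps(\Delta t)^\gamma+e^{-\lambda i\Delta t}\big),\qquad i\ge0,
\end{equation}
where $C$ and $\lambda>0$ depend only on $L,\alpha,\beta,\gamma,\Lambda$.

3) With an adjustable period,
\begin{equation}\label{eq:main2}
\mathcal E_i\le C'\eps(1/i)^\gamma,\qquad i\ge1,
\end{equation}
where $C'$ depends only on the same constants and on $\Delta t$. In particular, $\mathcal E_i\to0$.
\end{theorem}

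\Proof 1) By \eqref{eq:improve}, the action $a=\pi^{(i+1)}(x)$ satisfies $c(x,a)+V^{(i)}(x')\le V^{(i)}(x)$. Iterating this inequality along a trajectory of $\pi^{(i+1)}$, and using $V^{(i)}\ge0$, gives $V^{(i+1)}\le V^{(i)}$. Also $V^{(i)}\ge V^*$, because $V^{(i)}(x)$ is the cost of an input. The statements on the Q-functions and on the costs follow. By Lemma \ref{lem:decay}, the trajectories of $\pi^{(i)}$ from $\X$ tend to zero and satisfy $c_0\|x(t)\|^2\le\beta\|x(0)\|^2$.

2) The first step is the usual comparison of policy iteration with value iteration \cite{heydari,bertsekas,granzotto}. Monotonicity gives $V^{(l+1)}(x)\le Q^{(l)}(x,\pi^{(l+1)}(x))$. Hence, by \eqref{eq:improve},
\begin{equation}\label{eq:step}
V^{(l+1)}(x)\le c(x,a)+V^{(l)}(x')+e^{-l}\|x\|^2,\qquad a\in\U\times\T_l .
\end{equation}
Let $k\le i/2$, and let actions $a_0,\dots,a_{k-1}\in\U\times\T_{\lceil i/2\rceil}$ generate the states $x_0,\dots,x_k$. Use \eqref{eq:step} for $l=i-1,\dots,i-k$, and then $V^{(i-k)}\le V^{(0)}$. This gives
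\begin{equation}\label{eq:chain}
V^{(i)}(x_0)\le\sum_{l<k}c(x_l,a_l)+V^{(0)}(x_k)+2e^{-i/2}\max_l\|x_l\|^2 .
\end{equation}

Suppose now that $h_0,\dots,h_{K-1}\in\T_{\lceil i/2\rceil}$ satisfy
\begin{equation}\label{eq:budget}
\sum_{j<K}\lceil T/h_j\rceil\le i/2 .
\end{equation}
Starting from $x_0\in\X$, apply Lemma \ref{lem:window} successively with $h=h_j$ and $s=4^{-j}$, for $j=0,1,\dots$. Stop at the first index $j_*$ for which $j_*=K$ or $4^{-j_*}<C_0\eps(h_{j_*})$. Each piece starts in $\X$ and lasts at most $T+1$, so all states visited are bounded by $C$. The final state has norm at most $4^{-j_*}$, so $V^{(0)}\le\beta16^{-j_*}$ there. If $j_*<K$, then $16^{-j_*}\le C4^{-j_*}\eps(h_{j_*})^\gamma$. Adding the inequalities \eqref{eq:window} and inserting them into \eqref{eq:chain} yields
\begin{equation}\label{eq:master}
\mathcal E_i\le C\sum_{j<K}4^{-j}\eps(h_j)^\gamma+\beta16^{-K}+Ce^{-i/2}.
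\end{equation}
For a fixed period, take $h_j=\Delta t$ and $K=\lfloor i\Delta t/(2T+2)\rfloor$. Then \eqref{eq:budget} holds, and \eqref{eq:main} follows with $\lambda=1/(2T+2)$.

3) Take $h_j=\min\{\Delta t,8T2^j/i\}$ and $K=\lceil\log_2i\rceil$. The sum in \eqref{eq:budget} is at most $i/4+K(1+T/\Delta t)$. Thus there is $i_0$, depending only on $T$ and $\Delta t$, such that for $i\ge i_0$ condition \eqref{eq:budget} holds and $2/i\le h_j\le\Delta t$. In particular $h_j\in\T_{\lceil i/2\rceil}$. Since $\eps(h)/h$ is nonincreasing, $\eps(h_j)\le8T2^j\eps(1/i)$. The sum in \eqref{eq:master} is therefore at most $C\eps(1/i)^\gamma$. The other two terms are at most $C/i\le C\eps(1/i)^\gamma$. For $i<i_0$, use $\mathcal E_i\le\beta\le\beta i_0\eps(1/i)^\gamma$. $\square$

Part 2) of Theorem \ref{th:main} bounds the error of the algorithm of \cite{luo} as it stands. Part 3) recovers the exact convergence asserted there and adds a rate. The policies converge in the sense of their costs, since an optimal policy need not exist.

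\begin{remark}
The quadratic bounds are needed for the rates only. Suppose instead that $S,W\ge0$ are continuous, $\R(0,0)=0$, $S$ is bounded away from zero outside each neighborhood of the origin, and $V^{(0)}(x)\to V^{(0)}(0)=0$ as $x\to0$. Every trajectory of finite cost then comes arbitrarily close to the origin. Approximate its input up to such a time by a held input, and let $i\to\infty$ in \eqref{eq:chain}. It follows that, with an adjustable period, $Q^{(i)}$ still decreases pointwise to $Q^*$. $\square$
\end{remark}

\section{Value Iteration Based Q-learning}\label{sec:vi}

VIQL replaces the evaluation equation by a single update. It is initialized as in \cite[Theorem 4]{luo}.

\begin{algorithm}\label{alg:vi}
VIQL
\begin{itemize}
\item[$\blacktriangleright$] \emph{Step 1:} Take $\pi^{(0)}$, $V^{(0)}$ and $Q^{(0)}$ as in Algorithm \ref{alg:pi}, and set $i=0$.
\item[$\blacktriangleright$] \emph{Step 2:} (\textbf{Policy improvement}) Choose $\pi^{(i+1)}$ according to \eqref{eq:improve}.
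\item[$\blacktriangleright$] \emph{Step 3:} (\textbf{Value update}) Put $V^{(i+1)}(x)=Q^{(i)}(x,\pi^{(i+1)}(x))$ and $Q^{(i+1)}(x,a)=c(x,a)+V^{(i+1)}(x')$.
\item[$\blacktriangleright$] \emph{Step 4:} Increase $i$ by one and return to Step 2. $\square$
\end{itemize}
\end{algorithm}

\begin{theorem}\label{th:vi}
All conclusions of Theorem \ref{th:main} hold for Algorithm \ref{alg:vi}.
\end{theorem}

\Proof We show by induction that
\begin{equation}\label{eq:super}
Q^{(i)}(x,\pi^{(i)}(x))\le V^{(i)}(x).
\end{equation}
For $i=0$ there is equality. If \eqref{eq:super} holds for $i$, then \eqref{eq:improve} gives $V^{(i+1)}\le V^{(i)}$, and hence $Q^{(i+1)}\le Q^{(i)}$. Evaluating the last inequality at $\pi^{(i+1)}(x)$ gives \eqref{eq:super} for $i+1$.

Iterating \eqref{eq:super} along a trajectory of $\pi^{(i)}$ shows that $V^*\le V_{\pi^{(i)}}\le V^{(i)}\le V^{(0)}$. Part 1) follows as before. Inequality \eqref{eq:step} is immediate from Step 3 and \eqref{eq:improve}. Parts 2) and 3) used no property of the iterates other than monotonicity and \eqref{eq:step}. $\square$

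\section{Worst-Case Examples}\label{sec:lower}

This section shows that neither term of \eqref{eq:main} can be improved when $\gamma=1$.

\begin{theorem}\label{th:lower}
There are absolute constants $L,\alpha,\beta,\Lambda,c_1>0$ with the following property. Let $n\ge3$, $m\ge1$ and $\Delta t\le2^{-10}$, and let $\U$ be the closed unit ball. Run PIQL or VIQL with the fixed period $\Delta t$, starting from the zero policy. Among the problems that satisfy Assumption \ref{as}, Definition \ref{def} and \eqref{eq:holder} with these constants and $\gamma=1$:

1) there is one for which $\mathcal E_i\ge c_1\Delta t\min\{n,1/\Delta t\}^{\frac12-\frac1{m+1}}$ for all $i$;

2) there is one, independent of $\Delta t$, for which $\mathcal E_i\ge\sup_\X(V^{(i)}-V^{(\infty)})\ge e^{-2i\Delta t}/64$ for all $i$, where $V^{(\infty)}\triangleq\lim_iV^{(i)}$.
\end{theorem}

The two parts are proved by the following examples. Write $h=\Delta t$.

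\subsection{Example 1: The Sampling Error}

The system below has many separated sites in time and input space. It is optimal to visit each site for one eighth of a period, which a held input cannot do.

\emph{Sites.} Put
\[
d=\min\{n-2,\lfloor1/h\rfloor\},\qquad q=\lceil d^{1/(m+1)}\rceil,\qquad\rho=1/(8q).
\]
Then $q\le d$ and $\rho\ge d^{-1/(m+1)}/16\ge\sqrt h/16\ge2h$. By comparison of volumes, a maximal $4\rho$-separated subset of $\U$ containing $0$ has at least $(2q)^m\ge q^m+1$ points. Choose $d$ distinct sites $(t_j,\mu_j)$, where $\mu_j$ is a nonzero point of this subset and $t_j\in\{(k-\frac12)/q:1\le k\le q\}$. Since $d\le q^{m+1}$, this can be done with each time used at most $\lceil d/q\rceil\le2d/q$ times. Define
\[
b_j(t,u)=\min\big\{\rho,\ \max\{0,\,2\rho-\|(t,u)-(t_j,\mu_j)\|\}\big\},\qquad\varphi_j=\min\{b_j,\rho-b_j\}.
\]
The sets $\{b_j>0\}$ are disjoint, lie in $0<t<1$ and avoid $u=0$. Let $b=(b_1,\dots,b_d)$ and $y^*=(\rho h/8)(1,\dots,1)\in\mathbb R^d$, both extended by zeros to $\mathbb R^{n-2}$. By disjointness, $b$ and $\sum_j\varphi_j$ are $2$-Lipschitz and bounded by $1/8$. Let
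\[
\ell(t,y,u)=3\sum_j\varphi_j(t,u)+\max\{0,1-|t-2|\}\min\{\|y-y^*\|,1\}.
\]
Finally, let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[0,1]$ and zero outside $[-1,2]$.

\emph{System.} The state is $x=(p,z,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. With $\alpha=10^{-4}$ and $\theta=-\log p$, set
\begin{gather*}
\dot p=-p,\qquad\dot z=-z+\frac{2\alpha}p\big[\ell(\theta,w/p,u)-\chi(\theta)\|u\|^2\big],\qquad\dot w=-w+p\,b(\theta,u),\\
S(x)=\max\{p^2+pz,\ \|x\|^2/4\},\qquad W(u)=\alpha\|u\|^2 .
\end{gather*}
For $p\le0$, put $f(x,u)=-x$. Then $f(x,u)=-x$ unless $e^{-3}\le p\le e$, and Assumption \ref{as} holds with absolute constants.

Trajectories from $\X$ obey $\dot x=-x$ after time $3$. By Gronwall's inequality, two such trajectories with the same input satisfy $\|x(t)-\tilde x(t)\|\le Ce^{-t}\|x(0)-\tilde x(0)\|$, where $C$ is absolute. The zero trajectory is available for every input. Hence the zero policy is admissible and \eqref{eq:holder} holds with $\gamma=1$, both with absolute constants.

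\emph{Cost.} Start from $\bar x=(1,0,0)$. Then $\theta=t$, and $y\triangleq w/p$ satisfies $\dot y=b(t,u)$. Thus $\|y\|\le1/8$, and $y$ is constant for $t\ge1$. Also $|z/p|\le4\alpha\int_0^3e^{2t}dt<1/2$. These bounds imply $S=p^2+pz$ along the trajectory. Integrating $\frac d{dt}(pz)=-2pz+2\alpha(\ell-\chi\|u\|^2)$ gives
\begin{equation}\label{eq:excost}
J(\bar x,u)=\frac12+\alpha\Big[3\sum_j\int_0^1\varphi_j\,dt+\|y(1)-y^*\|+\int_0^\infty(1-\chi)\|u\|^2dt\Big].
\end{equation}
Apply each $\mu_j$ for a time $h/8$ inside $[t_j-\rho,t_j+\rho]$, and apply zero at all other times. The visits fit, because $(2d/q)(h/8)\le2\rho$. For this input the bracket in \eqref{eq:excost} vanishes, so $V^*(\bar x)=1/2$.

Now let $u$ be $h$-held. On one period, $b_j(t,u(t))$ varies by at most $h\le\rho/2$. If $b_j\le3\rho/4$ throughout the period, then $b_j\le3\varphi_j$ there. Otherwise $b_j\ge\rho/4$ throughout, and $\rho-b_j\le3\varphi_j$. In both cases the integral of $b_j$ over the period is within $3\int\varphi_j\,dt$ of $0$ or of $\rho h$. Summing over periods and sites shows that $y(1)$ is within $3\sum_j\int_0^1\varphi_j\,dt$ of the lattice $\rho h\mathbb Z^{n-2}$. The distance from $y^*$ to this lattice is $\rho h\sqrt d/8$. By \eqref{eq:excost},
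\[
J(\bar x,u)-V^*(\bar x)\ge\frac{\alpha\rho h\sqrt d}8\ge\frac{\alpha h}{128}\,d^{\frac12-\frac1{m+1}} .
\]
For both algorithms, $V^{(i)}(\bar x)\ge V_{\pi^{(i)}}(\bar x)$, which is the cost of an $h$-held input. Since $d\ge\min\{n,1/h\}/3$, part 1) of Theorem \ref{th:lower} follows. $\square$

\subsection{Example 2: The Iteration Error}

Let $\operatorname{sat}(v;r)$ be the point of $[-r,r]$ nearest to $v$, and consider
\begin{gather*}
\dot x_2=-x_2+\operatorname{sat}\big(u_1;\tfrac32\min\{|x_1|,|x_2|\}\big),\qquad\dot x_k=-x_k\quad(k\ne2),\\
S(x)=\max\big\{\min\{x_1^2,\,2x_1^2-x_2^2\},\ \|x\|^2/20\big\},\qquad W(u)=\|u\|^2/100 .
\end{gather*}
Assumption \ref{as} holds. For every input, $\|x(t)\|\le C(1+t)e^{-t}\|x(0)\|$. Two trajectories with the same input satisfy $\|x(t)-\tilde x(t)\|\le Ce^{t/2}\|x(0)-\tilde x(0)\|$. The product of these bounds is integrable. Hence the zero policy is admissible and \eqref{eq:holder} holds with $\gamma=1$, again with absolute constants.

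Consider states with $x_1>0$ and $x_k=0$ for $k\ge3$, and put $y=x_2/x_1$. Then $|\dot y|\le\frac32|y|$, and $y$ is constant when $u=0$. Moreover $S=x_1^2$ for $|y|\le1$, $S\le x_1^2$ for $|y|\le2$, and $S=x_1^2/4$ for $y=2$. Let $\mathcal C_i$ be the set of these states with $|y|\le e^{-3ih/2}$.

We claim that on $\mathcal C_i$ the policy $\pi^{(i)}$ applies zero and $V^{(i)}=x_1^2/2$. This is clear for $i=0$. Suppose that it holds for $i$. From $x\in\mathcal C_{i+1}$, every action keeps $|y|\le1$ and ends in $\mathcal C_i$. Therefore
\[
Q^{(i)}(x,(\mu,h))=x_1^2/2+h\|\mu\|^2/100,
\]
and \eqref{eq:improve} forces $\mu=0$. The zero input leaves $\mathcal C_{i+1}$ invariant, so the claim follows for both algorithms.

Fix $i$, and start from $\bar x=\frac12(1,e^{-3ih/2},0,\dots,0)\in\mathcal C_i\cap\X$. Put $r=e^{-ih}/2$. Under the feedback $u_1=\frac32\min\{x_1,x_2\}$, with the other inputs zero, $x_2$ grows like $e^{t/2}$ until time $ih$, when $x_1=x_2=r$. After that $\dot y=3/2$. This input is at most $3/4$, and
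\[
\int_0^\infty u_1^2\,dt\le\tfrac94\big(r^2+r^2/2\big)=\tfrac{27}8r^2 .
\]
Replace $u_1$ on each period by its maximum over that period. Because of the saturation, the trajectory does not change, and $u_1$ increases by a factor of at most $e^h$. In the period in which $y$ reaches $2$, lower the held value so that $y=2$ at its end. Apply zero afterwards. This $h$-held input has $y=2$ from time $ih+\frac23+h$ on, so its cost is at most
\[
\frac{\bar x_1^2}2-\Big(\frac38e^{-4/3-2h}-\frac{27}{800}e^{2h}\Big)r^2\le V^{(i)}(\bar x)-\frac{r^2}{16}.
\]
Finally, $V^{(\infty)}(\bar x)$ does not exceed the cost of any $h$-held input. To see this, let the iteration index and then $k$ tend to infinity in \eqref{eq:chain}, and use Lemma \ref{lem:decay}. Since $r^2/16=e^{-2ih}/64$, part 2) of Theorem \ref{th:lower} follows. $\square$

\begin{remark}
Let $m\ge2$ and $\gamma=1$, and let $\delta$ be a small target accuracy. By Theorems \ref{th:main}--\ref{th:lower}, with the best fixed period in $(0,2^{-10}]$ the worst-case number of iterations has the exact order
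\[
\min\Big\{n^{\frac{m-1}{2m+2}}\,\delta^{-1},\ \delta^{-\frac{2m+2}{m+3}}\Big\}\log\frac1\delta ,
\]
for PIQL and VIQL alike. By \eqref{eq:main2}, an adjustable period removes the logarithm from the upper bound. $\square$
\end{remark}

\section{Conclusions}\label{sec:end}

The convergence theorems of \cite{luo} have been replaced by error bounds relative to the continuous-time optimum, without differentiability or convexity. For a fixed period, a Lipschitz optimal cost and at least two inputs, the bounds are sharp in the state dimension, the input dimension, the sampling period and the iteration number. With an adjustable period, both algorithms converge to the exact optimal Q-function. A logarithmic gap remains for a single input, and no lower bound is claimed for $\gamma<1$ or for an adjustable period. As in the convergence theorems of \cite{luo}, the Q-functions are evaluated exactly, so errors due to a finite basis or a finite data set are not covered.

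\begin{thebibliography}{99}

\bibitem{watkins} C.~J.~C.~H. Watkins and P.~Dayan, ``Q-learning,'' \emph{Machine Learning}, vol.~8, pp.~279--292, 1992.

\bibitem{lee} J.~Y. Lee, J.~B. Park, and Y.~H. Choi, ``Integral Q-learning and explorized policy iteration for adaptive optimal control of continuous-time linear systems,'' \emph{Automatica}, vol.~48, pp.~2850--2859, 2012.

\bibitem{luo} B.~Luo, D.~Liu, and T.~Huang, ``Q-learning for optimal control of continuous-time systems,'' arXiv:1410.2954, 2014.

\bibitem{heydari} A.~Heydari, ``Convergence analysis of policy iteration,'' arXiv:1505.05216, 2015.

\bibitem{bertsekas} D.~P. Bertsekas, ``Value and policy iterations in optimal control and adaptive dynamic programming,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~28, pp.~500--509, 2017.

\bibitem{lincoln} B.~Lincoln and A.~Rantzer, ``Relaxing dynamic programming,'' \emph{IEEE Trans. Autom. Control}, vol.~51, pp.~1249--1260, 2006.

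\bibitem{granzotto} M.~Granzotto, O.~Lindamulage De~Silva, R.~Postoyan, D.~Ne\v si\'c, and Z.-P. Jiang, ``Policy iteration: for want of recursive feasibility, all is not lost,'' arXiv:2210.14459, 2022.

\bibitem{ehring} T.~Ehring, B.~Azmi, and B.~Haasdonk, ``On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems,'' arXiv:2507.09994, 2025.

\bibitem{tang} W.~Tang, H.~V. Tran, and Y.~P. Zhang, ``Policy iteration for the deterministic control problems -- a viscosity approach,'' arXiv:2301.00419, 2023.

\bibitem{cho} N.~Cho and Y.~Kim, ``Policy iteration for stationary discounted Hamilton--Jacobi--Bellman equations: A viscosity approach,'' arXiv:2604.10191, 2026.

\bibitem{yao} C.~Yao, Y.~P. Zhang, L.~Yang, and Y.~Zhu, ``A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees,'' arXiv:2610.28915, 2026.

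\bibitem{cdi} I.~Capuzzo Dolcetta and H.~Ishii, ``Approximate solutions of the Bellman equation of deterministic control theory,'' \emph{Appl. Math. Optim.}, vol.~11, pp.~161--181, 1984.

\bibitem{grammel} G.~Grammel, ``Towards fully discretized differential inclusions,'' \emph{Set-Valued Anal.}, vol.~11, pp.~1--8, 2003.

\bibitem{dontchev} A.~L. Dontchev and E.~M. Farkhi, ``Error estimates for discretized differential inclusions,'' \emph{Computing}, vol.~41, pp.~349--358, 1989.

\bibitem{frutos} J.~de~Frutos and J.~Novo, ``Optimal bounds for numerical approximations of infinite horizon problems based on dynamic programming approach,'' arXiv:2111.07371, 2021.

\bibitem{alla} A.~Alla and F.~Mayer, ``Linear error bounds for HJB equations in finite horizon control problems,'' arXiv:2602.15215, 2026.

\bibitem{sager} S.~Sager, H.~G. Bock, and M.~Diehl, ``The integer approximation error in mixed-integer optimal control,'' \emph{Math. Program.}, vol.~133, pp.~1--23, 2012.

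\bibitem{veliov} V.~M. Veliov, ``On the time-discretization of control systems,'' \emph{SIAM J. Control Optim.}, vol.~35, pp.~1470--1486, 1997.

\bibitem{sandberg1} M.~Sandberg, ``Convergence of the forward Euler method for nonconvex differential inclusions,'' \emph{SIAM J. Numer. Anal.}, vol.~47, pp.~308--320, 2008.

\bibitem{sandberg2} M.~Sandberg, ``The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one,'' arXiv:0901.4811, 2009.

\bibitem{krr} J.~Kulkarni, V.~Reis, and T.~Rothvoss, ``Optimal online discrepancy minimization,'' in \emph{Proc. 56th ACM Symposium on Theory of Computing}, 2024; arXiv:2308.01406.

\bibitem{dudley} R.~M. Dudley, ``The sizes of compact subsets of Hilbert space and continuity of Gaussian processes,'' \emph{J. Funct. Anal.}, vol.~1, pp.~290--330, 1967.

\bibitem{lsv} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi, ``Discrepancy of set-systems and matrices,'' \emph{European J. Combin.}, vol.~7, pp.~151--160, 1986.

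\bibitem{dwivedi} R.~Dwivedi and L.~Mackey, ``Kernel thinning,'' arXiv:2105.05842, 2021.

\bibitem{barany} I.~B\'ar\'any and V.~S. Grinberg, ``On some combinatorial questions in finite-dimensional spaces,'' \emph{Linear Algebra Appl.}, vol.~41, pp.~1--9, 1981.

\bibitem{bakhvalov} N.~S. Bakhvalov, ``On the approximate calculation of multiple integrals,'' \emph{J. Complexity}, vol.~31, pp.~502--516, 2015 (Russian original, 1959).

\end{thebibliography}

\end{document}
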